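\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\FedLin}{\texttt{FedLin}}
\newcommand{\nrm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{\LARGE Linear Convergence of \FedLin:\\ A Short Proof without a Client-Drift Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Mitra, Jaafar, Pappas, and Hassani that the federated algorithm \FedLin{} converges linearly to the global minimum, however much the clients' losses and numbers of local steps differ. The proofs known to us have two stages: they bound how far the clients drift during a round, and then insert this bound into a descent inequality. We show that the first stage can be omitted. After one use of the polarization identity, the drift is dominated by a negative term in the descent inequality itself. The proof takes a few lines and needs no recursion over the local steps. It gives the original theorem with its exact constants, and allows step-sizes three times as large. The same computation covers non-convex losses and gradient sparsification at the server without error-feedback.
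\end{abstract}

\section{Introduction}
In federated learning \cite{mcmahan}, $m$ clients cooperate through a server to solve
\begin{equation}
\min_{x\in\mathbb{R}^d} f(x), \qquad f(x)=\frac1m\sum_{i=1}^m f_i(x),
\end{equation}
where only client $i$ has access to $f_i$. Between two communications, client $i$ takes $\tau_i$ steps on its own. The losses $f_i$ may have unrelated minimizers (\textit{objective heterogeneity}), and the numbers $\tau_i$ may be very different (\textit{systems heterogeneity}).

Mitra, Jaafar, Pappas, and Hassani \cite{fedlin} designed \FedLin{} to withstand both. Their main result \cite[Theorem 1]{fedlin} concerns $L$-smooth, $\mu$-strongly convex losses and step-sizes $1/(6L\tau_i)$. It states that after $T$ rounds the global model satisfies
\begin{equation}
f(\bar x_{T+1})-f(x^*)\le\Big(1-\frac1{6\kappa}\Big)^T\big(f(\bar x_1)-f(x^*)\big), \qquad \kappa=\frac L\mu.
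\label{eq:original}
\end{equation}
This is precisely the textbook bound for gradient descent with step-size $1/(6L)$. Its proof, however, passes through three lemmas, mostly devoted to the drift of the local iterates. We ask whether \eqref{eq:original} can be proved nearly as directly as the textbook bound.

\subsection{Our Contributions}
\begin{itemize}
\item \textbf{A One-Stage Proof:} We prove \eqref{eq:original} by a single chain of inequalities (Theorem \ref{thm:main}). The complete argument is Appendix \ref{app:main}. It uses the Cauchy--Schwarz inequality, the polarization identity, and the two standard facts behind the analysis of gradient descent.

\item \textbf{The Same Proof for Other Settings:} Convexity of the losses enters only in the last line. We therefore also obtain the two non-convex theorems of \cite{fedlin}, with better constants (Theorem \ref{thm:nonconvex}). Estimating one more term gives their theorem on server sparsification without error-feedback (Theorem \ref{thm:sparse}).
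\end{itemize}
We do not reprove the other results of \cite{fedlin}, which concern the merely convex rate, noisy gradients, the lower bound, and error-feedback.

\subsection{Related Work}
\begin{itemize}
\item \textbf{Proofs of Linear Convergence:} The proof in \cite{fedlin} follows the pattern of the analysis of \texttt{SCAFFOLD} \cite{scaffold}, in which a one-round estimate is paired with a drift lemma. This pattern remains in use; see, e.g., \cite{daiyan}. The closest recent argument we know is that of Lee and Matni \cite[Theorem 2]{leematni}, who apply \FedLin{} to linear quadratic control. They obtain the factor $1-\eta\mu$ per round for $\eta\le 1/(6L)$ under gradient domination, so their result already dispenses with convexity. We compare the proofs in Section \ref{sec:rates}.

\item \textbf{Absorbing Errors into Negative Terms:} The device we use is borrowed from variance reduction. In the analysis of \texttt{SARAH} by Nguyen et al.\ \cite{sarah}, the accumulated error of the gradient estimator is cancelled by a negative sum of squared update directions; see also \cite{page}. Related cancellations appear for federated methods under Hessian similarity \cite{murata,patel,fedred,tovmasyan}, where the aim is a better communication complexity for other algorithms. Polarization against the gradient at the start of a round is also familiar \cite{fednova}, though there it is followed by a drift bound. Our contribution is to observe that, for \FedLin{}, polarizing each local step against this gradient yields \eqref{eq:original} with no drift lemma.
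\end{itemize}

\subsection{Notation and Terminology}
Norms are Euclidean, and $x^*$ denotes a minimizer of $f$. A differentiable function $h$ is $L$-smooth if $\nabla h$ is $L$-Lipschitz. It is $\mu$-strongly convex if $h(y)\ge h(x)+\ip{\nabla h(x)}{y-x}+\frac\mu2\nrm{y-x}^2$ for all $x,y$. Both properties pass from the $f_i$ to their average $f$. Throughout, $0<\mu\le L$. Statements in \cite{fedlin} are numbered as in the arXiv version.

\section{Motivation}
Let $g=\nabla f(x)$, and consider a step of size $\bar\eta$ from $x$ along an arbitrary direction $-v$. Smoothness and the polarization identity
\begin{equation}
-2\ip gv=\nrm{v-g}^2-\nrm v^2-\nrm g^2
\label{eq:polar}
\end{equation}
give
\[
f(x-\bar\eta v)-f(x)\le-\frac{\bar\eta}2\nrm g^2-\frac{\bar\eta}2\Big((1-L\bar\eta)\nrm v^2-\nrm{v-g}^2\Big).
\]
The first term is the decrease we want, so it suffices that the error $\nrm{v-g}$ be small compared with $\nrm v$. For the directions used by \FedLin{}, this is immediate in mean square. A direction can differ from $g$ only as much as the client has moved, and the client can have moved far only if its directions were long. Drift lemmas compare the error with $\nrm g$ instead, and that is what takes work.

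\section{The Algorithm: \FedLin}
Round $t$ starts from a global model $\bar x_t$ and a vector $g_t$ sent by the server. Client $i$ sets $x_{i,0}=\bar x_t$ and takes $\tau_i\ge1$ steps, after which the server averages:
\begin{equation}
x_{i,\ell+1}=x_{i,\ell}-\eta_i\big(\nabla f_i(x_{i,\ell})-\nabla f_i(\bar x_t)+g_t\big),\quad 0\le\ell<\tau_i;
\qquad \bar x_{t+1}=\frac1m\sum_{i=1}^m x_{i,\tau_i}.
\label{eq:alg}
\end{equation}
We suppress the round index on the local iterates. The step-sizes are $\eta_i=\bar\eta/\tau_i$ for a common parameter $\bar\eta>0$. Without sparsification, which is the setting of \eqref{eq:original}, the server sends $g_t=\nabla f(\bar x_t)$.

\section{Centralized Rates under Client Heterogeneity}
\label{sec:rates}
In this section $g_t=\nabla f(\bar x_t)$, and the integers $\tau_i\ge1$ are arbitrary.

\begin{theorem}\label{thm:main}
(\textbf{Strongly convex case}) Let every $f_i$ be $L$-smooth and $\mu$-strongly convex, and let $\bar\eta\le1/(2L)$. Then, for every $T\ge1$,
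\begin{equation}
f(\bar x_{T+1})-f(x^*)\le(1-\bar\eta\mu)^T\big(f(\bar x_1)-f(x^*)\big).
\label{eq:rate}
\end{equation}
In particular, the step-sizes $\eta_i=1/(6L\tau_i)$ give \eqref{eq:original}.
\end{theorem}

\begin{theorem}\label{thm:nonconvex}
(\textbf{Non-convex case}) Let every $f_i$ be $L$-smooth, and let $\bar\eta\le1/(2L)$. Then
\[
\min_{1\le t\le T}\nrm{\nabla f(\bar x_t)}^2\le\frac2{\bar\eta T}\big(f(\bar x_1)-f(\bar x_{T+1})\big).
\]
Moreover, \eqref{eq:rate} holds whenever $f$ satisfies the Polyak--\L{}ojasiewicz (PL) inequality \cite{karimi}
\begin{equation}
\nrm{\nabla f(x)}^2\ge2\mu\big(f(x)-f(x^*)\big)\quad\text{for all }x.
\label{eq:PL}
\end{equation}
\end{theorem}

Both theorems are proved in Appendix \ref{app:main}.

\medskip
\textbf{Main Takeaways:} A round of \FedLin{} carries the standard descent guarantee of one gradient step of size $\bar\eta$. Taking $\bar\eta=1/(26L)$ in Theorem \ref{thm:nonconvex} gives \cite[Theorems 3 and 4]{fedlin} exactly. Taking $\bar\eta=1/(2L)$ gives the factor $1-1/(2\kappa)$ in both the strongly convex and the PL case.

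\medskip
\textbf{Comparison with Related Work:} The proof of \eqref{eq:original} in \cite{fedlin} has four steps:
\begin{enumerate}
\item a descent estimate with error terms that are linear and quadratic in the drift (Lemma 8 there);
\item non-expansiveness of a gradient step, derived from co-coercivity (Lemma 6);
\item a recursion over the local steps that bounds the drift by the global gradient (Lemma 9);
\item substitution of this bound into the descent estimate.
\end{enumerate}
Non-convex losses require a further drift lemma (Lemma 11). The proof in \cite[Appendix C.1]{leematni} first confines all local iterates to a ball around the global model, and then sums the updates and applies the descent inequality. There the ball also keeps the controllers stabilizing, an issue that does not arise for globally smooth losses. Our proof has no counterpart of steps 2--4 or of the confinement step. It measures the drift by a quantity $A_i$ whose size is never estimated, because its total coefficient is negative.

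\begin{remark}
The proof needs only $L\bar\eta+L^2\bar\eta^2\le1$, that is, $L\bar\eta\le(\sqrt5-1)/2\approx0.618$. Little more is true. For one client with $f(x)=Lx^2/2$, so that $\mu=L$, a round multiplies $f$ by $(1-L\bar\eta/\tau_1)^{2\tau_1}$. At $L\bar\eta=4/5$ this tends to $e^{-8/5}>1/5=1-\bar\eta\mu$ as $\tau_1\to\infty$, and \eqref{eq:rate} fails.
\end{remark}

\section{Sparsified Gradients at the Server}
Let $\mathcal C_\delta$ keep the $k$ coordinates of largest magnitude and set the others to zero, where $\delta=d/k$. Suppose now that the server sends $g_t=\mathcal C_\delta(\nabla f(\bar x_t))$ in \eqref{eq:alg}. As in \cite{fedlin}, we also allow $g_1=\nabla f(\bar x_1)$.

\begin{theorem}\label{thm:sparse}
(\textbf{Sparsification without error-feedback}) Let every $f_i$ be $L$-smooth, let $f$ satisfy \eqref{eq:PL}, and let $\bar\eta\le1/\big(2(1+\sqrt{\delta-1})L\big)$. Then
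\[
f(\bar x_{T+1})-f(x^*)\le\Big(1-\frac{\bar\eta\mu}\delta\Big)^T\big(f(\bar x_1)-f(x^*)\big).
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:sparse}.
\end{proof}

\textbf{Main Takeaways:} The value $\bar\eta=1/\big(2(2+\sqrt\delta)L\big)$ is admissible, and strong convexity implies \eqref{eq:PL}. Theorem \ref{thm:sparse} therefore contains \cite[Theorem 7]{fedlin} with its constants.

\section{Conclusions and Open Problems}
The linear rate of \FedLin{} follows from the analysis of gradient descent once the negative term produced by polarization is kept. We leave two questions open.
\begin{itemize}
\item Where between $0.618$ and $0.8$ does the range of $L\bar\eta$ for which \eqref{eq:rate} always holds end?
\item Can the error-feedback results of \cite{fedlin} be shortened in the same way? There the vector $g_t$ carries errors from earlier rounds, which our one-round argument does not track.
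\end{itemize}

\appendix
\section{Two Standard Facts}
\begin{itemize}
\item (\textbf{Smoothness}): If $f$ is $L$-smooth, integrating $\nabla f$ along the segment from $x$ to $y$ gives
\begin{equation}
f(y)-f(x)\le\ip{\nabla f(x)}{y-x}+\frac L2\nrm{y-x}^2.
\label{eq:smooth}
\end{equation}
\item (\textbf{Strong convexity}): If $f$ is $\mu$-strongly convex, then \eqref{eq:PL} holds, since
\[
f(x^*)-f(x)\ge\ip{\nabla f(x)}{x^*-x}+\frac\mu2\nrm{x^*-x}^2\ge-\frac1{2\mu}\nrm{\nabla f(x)}^2.
\]
\end{itemize}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:nonconvex}}
\label{app:main}
Fix a round $t$. Write $x=\bar x_t$, $g=g_t$, $a=L\bar\eta$, and $Q(y)=\ip g{y-x}+\frac L2\nrm{y-x}^2$. For a client $i$, denote the update directions and their mean square by
\[
v_\ell=\nabla f_i(x_{i,\ell})-\nabla f_i(x)+g,\qquad A_i=\frac1{\tau_i}\sum_{\ell<\tau_i}\nrm{v_\ell}^2.
\]
Since $x_{i,\ell}-x=-\eta_i\sum_{j<\ell}v_j$ and $\eta_i\tau_i=\bar\eta$, Cauchy--Schwarz and then the smoothness of $f_i$ give
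\begin{equation}
\nrm{x_{i,\ell}-x}^2\le\bar\eta^2A_i\quad(\ell\le\tau_i),\qquad
\nrm{v_\ell-g}^2\le a^2A_i\quad(\ell<\tau_i).
\label{eq:cs}
\end{equation}
By the polarization identity \eqref{eq:polar} and by \eqref{eq:cs},
\begin{equation}
\begin{aligned}
2Q(x_{i,\tau_i})&=\eta_i\sum_{\ell<\tau_i}\big(\nrm{v_\ell-g}^2-\nrm{v_\ell}^2-\nrm g^2\big)+L\nrm{x_{i,\tau_i}-x}^2\\
&\le-\bar\eta\nrm g^2-\bar\eta\,(1-a-a^2)A_i.
\end{aligned}
\label{eq:key}
\end{equation}
The last term can be dropped because $a\le1/2$. As $g=\nabla f(x)$ and the quadratic $Q$ is convex, \eqref{eq:smooth} yields
\begin{equation}
f(\bar x_{t+1})-f(\bar x_t)\le Q(\bar x_{t+1})\le\frac1m\sum_{i=1}^mQ(x_{i,\tau_i})\le-\frac{\bar\eta}2\nrm{\nabla f(\bar x_t)}^2.
\label{eq:descent}
\end{equation}
By \eqref{eq:PL}, the right side is at most $-\bar\eta\mu\big(f(\bar x_t)-f(x^*)\big)$. Iterating gives \eqref{eq:rate}, which proves Theorem \ref{thm:main} and the second claim of Theorem \ref{thm:nonconvex}. Summing \eqref{eq:descent} over $t$ gives the first claim. \qed

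\section{Proof of Theorem \ref{thm:sparse}}
\label{app:sparse}
We keep the notation of Appendix \ref{app:main}, noting that \eqref{eq:cs} and \eqref{eq:key} hold for any vector $g$. Put $r=\nabla f(x)-g$ and $s=\sqrt{\delta-1}$. The vector $g$ retains the largest coordinates of $\nabla f(x)$, and at least a fraction $1/\delta$ of them. Hence
\[
\ip rg=0,\qquad\nrm{\nabla f(x)}^2\le\delta\nrm g^2,\qquad\nrm r\le s\nrm g.
\]
For each client $i$, some $\ell$ has $\nrm{v_\ell}^2\le A_i$, so \eqref{eq:cs} gives $\nrm g\le(1+a)\sqrt{A_i}$. The step-size condition says that $2as\le1-2a$. Therefore
\[
2\ip r{x_{i,\tau_i}-x}=-2\eta_i\sum_{\ell<\tau_i}\ip r{v_\ell-g}
\le2\bar\eta\,as(1+a)A_i\le\bar\eta\,(1-a-2a^2)A_i.
\]
Adding this to \eqref{eq:key} shows that $Q(y)+\ip r{y-x}\le-\frac{\bar\eta}2\nrm g^2$ at every endpoint $y=x_{i,\tau_i}$. By convexity, the same holds at their average $y=\bar x_{t+1}$. Since $Q(y)+\ip r{y-x}$ is the right side of \eqref{eq:smooth}, we conclude from \eqref{eq:PL} that
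\[
f(\bar x_{t+1})-f(\bar x_t)\le-\frac{\bar\eta}2\nrm g^2\le-\frac{\bar\eta}{2\delta}\nrm{\nabla f(\bar x_t)}^2\le-\frac{\bar\eta\mu}\delta\big(f(\bar x_t)-f(x^*)\big).
\]
Iterating over $t$ completes the proof. \qed

\end{document}
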